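# How Many Public Points to Release: Minimax Rates for Differentially Private M-estimators from Hybrid Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

A private dataset $D$ of $n$ independent records can be shared by attaching $\varepsilon$-differentially private weights to $k$ points of a public dataset $E$. Wang et al. bounded the error of the resulting M-estimators and asked how to choose the released subset. We determine how the best possible error depends on $k$. We consider contrast functions that are fixed independently of the release, have Lipschitz gradients, and have quadratic growth on a compact convex parameter set. On $[0,1]^p$ with $p\ge3$, $\varepsilon\le1$ and $3\le k\le(n\varepsilon)^2$, a release with signed weights has expected error at most a constant times

$$\mathbb E\,d(D,E)+n^{-1/2}+k^{-1/2-1/p}+(n\varepsilon\sqrt k)^{-1/p},$$

where $d(D,E)$ is the average distance to the whole public set. For every $E$, this is optimal up to constants in the worst case over the private distribution and the contrast. The lower bound covers private releases of any form, provided that the analyst evaluates the contrast at only $k$ public points. We also find the rates for nonnegative weights and for many simultaneous analyses. On a general bounded metric space, our bounds match up to a factor $O(\log^2(2n\varepsilon))$ in the error and a constant factor in $k$.

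**Index Terms:** differential privacy; M-estimators; hybrid datasets; minimax rates

## 1 Introduction

Medical researchers often want to try out models on patient records long before they are cleared to see them. If some patients have consented to publication, a trusted curator can reweight their records to resemble the protected cohort and publish the weights under differential privacy (DP) [2]. The researcher then fits models to the weighted records without telling the curator which ones. Each released record has to be stored and processed in every later analysis, so the size of the release matters along with its accuracy.

Wang et al. [1] give each of $n_E$ public points a noisy nearest-neighbor weight. For fixed $\varepsilon$, their Proposition 3 shows that some local minimizer of the weighted objective has error

$$O_p\Big(\frac{n_E\log n_E}{n}\vee d(D,E)\vee\frac1{\sqrt n}\Big).\tag{1}$$

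Passing to a subset lowers the first term and raises the second. For uniform private data on $[0,1]^p$, balancing the two gives $n^{-1/(p+1)}$ up to logarithms. No lower bound is given there.

Better rates are known when the support may be chosen freely. For $p\ge3$ and up to logarithms, Lei's perturbed histogram [3] has error $n^{-2/(p+2)}$ and uses $n^{2p/(p+2)}$ signed cells. Boedihardjo et al. [4] and He et al. [5] construct private probability measures that are accurate for all Lipschitz functions at once, with optimal rate $(n\varepsilon)^{-1/p}$ for $p\ge2$. Recent work treats smoother queries and other metrics [6, 7] and intrinsic dimension [8]. In [7] the number of records enters through an additive sampling error. Liu et al. [9] reweight public data for queries that the curator knows in advance.

The work closest to ours on small releases concerns histograms. Cormode et al. [10] shorten a noisy table by sampling its entries according to magnitude, and Balcer and Vadhan [11] prove lower bounds for point queries on sparse histograms. Without privacy, the optimal error of randomized integration from $k$ values of a Lipschitz function is $k^{-1/2-1/p}$. This is due to Bakhvalov [12], and Kunsch and Rudolf [13] found its dependence on the confidence level. To our knowledge, the joint dependence on size and privacy has not been determined.

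Our contributions are as follows.

(i) We construct a $k$-point release (Section 3) whose privacy error on the cube, for $p\ge3$ and $k\le(n\varepsilon)^2$, is $(n\varepsilon\sqrt k)^{-1/p}$. Its bias term involves the distance to all of $E$, however few points are released. For example, take fixed $\varepsilon$, $k=n$ and a sufficiently dense $E$. The error for a fixed contrast is then $n^{-3/(2p)}$, while the bounds of [1, 3, 5] give at best $n^{-1/p}$ at this size.

(ii) We prove lower bounds (Section 4) that match up to constants on the cube for $p\ge3$, and up to logarithms and a constant factor in $k$ in general. They also give the exact order of the cost of nonnegative weights on the cube. Abowd et al. [14] showed earlier that nonnegativity has a cost for counting queries.

Section 5 compares the rates, and Section 6 discusses limitations.

## 2 Preliminary

### 2.1 Setting of the problem

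Let $(\mathcal X,\rho)$ be a separable metric space of diameter at most 1. On $[0,1]^p$ we take $\rho(x,x')=\|x-x'\|/\sqrt p$. The private dataset $D=(x_1,\dots,x_n)$ is i.i.d. from an unknown law $P$. The public dataset $E\subseteq\mathcal X$ is a fixed set of $n_E\ge2$ points. If it is random and independent of $D$, we condition on it. Put

$$d(D,E)=\frac1n\sum_{l=1}^n\rho(x_l,E),\qquad \operatorname{rad}(E)=\sup_{x\in\mathcal X}\rho(x,E).$$

We write $\Delta\in[0,\operatorname{rad}(E)]$ for an upper bound on $\mathbb E\,d(D,E)$. The algorithm does not use $\Delta$. Throughout, $0<\varepsilon\le1$, $n\varepsilon\ge1$, and the release size $k\ge3$ is an integer.

We order $E$ by the farthest-point rule [15]. The point $y_1$ is arbitrary, and $y_{N+1}$ is a point farthest from $E_N=\{y_1,\dots,y_N\}$. Let

$$e_N=\max_{y\in E}\rho(y,E_N),$$

with $E_N=E$ and $e_N=0$ for $N\ge n_E$. The sequence $e_N$ is nonincreasing, and the points of $E_{N+1}$ are at mutual distance at least $e_N$.

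**Notation.** The unit mass at $y$ is $[y]$, and $\mu f=\int f\,d\mu$. Vector norms are Euclidean. The symbols $\lesssim$ and $\asymp$ hide constant factors.

### 2.2 Differential Privacy

**Definition 1 (Differential privacy [2]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if

$$\mathbb P(\mathcal M(D)\in\mathcal A)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in\mathcal A)+\delta$$

for all events $\mathcal A$ and all $D,D'$ that differ in one record. It is $\varepsilon$-DP if this holds with $\delta=0$.

Adding independent $\mathrm{Laplace}(b/\varepsilon)$ noise to the coordinates of a statistic with $\ell_1$-sensitivity $b$ is $\varepsilon$-DP. Privacy parameters add under composition and are preserved by post-processing.

### 2.3 M-estimator

A contrast is a function $m(x,\theta)$ on $\mathcal X\times\Theta$, where $\Theta$ is a compact convex subset of a Euclidean space of dimension at most $q$. It is $P$-integrable in $x$ and has gradient $g(x,\theta)$ in $\theta$. Let $\theta^*$ minimize $M(\theta)=Pm(\cdot,\theta)$. For fixed constants $B\ge1$ and $0<\lambda\le1/2$, we assume:

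- **(C1)** $\|g(x,\theta)-g(x',\theta')\|\le B\big(\rho(x,x')+\|\theta-\theta'\|\big)$.
- **(C2)** $M(\theta)-M(\theta^*)\ge\lambda\|\theta-\theta^*\|^2$ on $\Theta$.

Conditions (A1)–(A3) of [1] imply these, with $\rho=1\wedge\|x-x'\|$, on any compact convex neighborhood of $\theta^*$ in the parameter space.

A *$k$-point release* is a random signed measure $w$ supported on at most $k$ points of $E$. Its M-estimator $\hat\theta$ is the global minimizer of $M_w(\theta)=wm(\cdot,\theta)$ over $\Theta$, with ties broken lexicographically.

One release may serve $J\ge1$ contrasts $m_1,\dots,m_J$. These are nonrandom and unknown to the mechanism. We set

$$\mathrm{err}=\max_{a\le J}\|\hat\theta_a-\theta_a^*\|,\qquad L=\log_2(2J).$$

The setting of [1] is $J=L=1$.

**Definition 2 (Minimax risks).** The risk of a procedure is the supremum of $\mathbb E\,\mathrm{err}$ over all $P$ with $\mathbb E\,d(D,E)\le\Delta$ and all $J$-tuples of contrasts satisfying (C1) and (C2). We consider its infimum over three classes.

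- $R(k)$ is the infimum over $\varepsilon$-DP $k$-point releases.
- $R^+(k)$ is the infimum over those releases that are probability measures.
- $R^*(k)$ is the infimum over the following procedures. An $(\varepsilon,1/n)$-DP mechanism publishes an output of any form and size. For each $a$, a randomized analyst inspects the functions $m_a(y,\cdot)$ at no more than $k$ adaptively chosen points $y\in E$, and then reports arbitrary estimates.

Clearly $R^*(k)\le R(k)\le R^+(k)$.

## 3 DP M-estimator from a Sampled Tree

### 3.1 Our DP M-estimator

We start from the nearest-neighbor weights of [1] and perturb them on a hierarchy, as in [5]. We then sample by magnitude, as in [10]. The objects we sample are differences between nearby points, which have a small effect on a Lipschitz gradient.

Fix a resolution $\alpha>0$. Put $r_j=e_{2^j}$, let $H$ be the least $j\ge0$ with $r_j\le\alpha$, and let $F=E_{2^H}$. For $j<H$, define the level

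$$I_j=\{i:2^j<i\le2^{j+1}\wedge n_E\}.$$

For $i\in I_j$, the parent $y_{\pi(i)}$ of $y_i$ is its nearest point in $E_{2^j}$. Ties in distance are always broken by index. Set

$$\sigma_i=[y_i]-[y_{\pi(i)}],\qquad\omega_i=r_j .$$

Then $\rho(y_i,y_{\pi(i)})\le\omega_i$ and $\omega_i>\alpha$. This defines a tree on $F$ rooted at $y_1$. In Sections 3 and 4.1, sums over $i$ run over its non-root vertices.

For a probability measure $\mu$ on $F$, let $t_i(\mu)$ be the mass of the subtree rooted at $y_i$. A path to the root meets each level at most once. Telescoping along these paths gives

$$\mu=[y_1]+\sum_it_i(\mu)\sigma_i,\qquad\sum_{i\in I_j}t_i(\mu)\le1.\tag{2}$$

Let $\nu(x)$ be the point of $F$ nearest to $x$. Define $\mu_D=n^{-1}\sum_l[\nu(x_l)]$ and $t_i=t_i(\mu_D)$.

### 3.2 Algorithm to Get the Release

Let $K$ be the largest power of two with $3K\le k$, so that $K>k/6$.

**Algorithm 1.**

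*Input:* $D$, $E$, $k$, $\alpha$, and positive budgets with $\sum_{j<H}\varepsilon_j\le\varepsilon$. The resolution and budgets do not depend on $D$.

*Output:* a signed release $w$ or a nonnegative release $w^+$.

1. *Perturb.* For $i\in I_j$, set $\tilde t_i=t_i+Z_i$ with independent $Z_i\sim\mathrm{Laplace}(2/(n\varepsilon_j))$.

2. *Signed release.* Let $S=\sum_{i>K}\omega_i|\tilde t_i|$. Draw $i_1,\dots,i_K$ independently from $\{i>K\}$ with probabilities $\omega_i|\tilde t_i|/S$. Output
$$w=[y_1]+\sum_{i\le K}\tilde t_i\sigma_i+\frac SK\sum_{l=1}^K\frac{\operatorname{sgn}(\tilde t_{i_l})}{\omega_{i_l}}\,\sigma_{i_l}.$$
If $S=0$, omit the draws and the last sum.

3. *Nonnegative release, in place of Step 2.* Let $\mu^+$ minimize $\sum_i\omega_i|t_i(\mu)-\tilde t_i|$ over probability measures on $F$. Partition $F$ into cells by nearest point in $E_K$. From each cell $Q$ of positive mass, draw $\lceil K\mu^+(Q)\rceil$ independent points from $\mu^+(\cdot\mid Q)$ and divide the mass $\mu^+(Q)$ equally among them. Output the resulting measure $w^+$.

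Step 3 combines a projection of the kind used in [5] with classical stratified sampling.

**Proposition 1.** *Both outputs are $\varepsilon$-DP and are supported on at most $k$ public points.*

*Proof:* By (2), the vector $(t_i)_{i\in I_j}$ has $\ell_1$-sensitivity at most $2/n$. Step 1 is therefore $\varepsilon$-DP, and the other steps are post-processing. Step 2 uses $E_K$ and at most $2K$ further points. Step 3 uses at most $\sum_Q\lceil K\mu^+(Q)\rceil\le2K$ points. ∎

## 4 Optimal Subset Size under DP

At a resolution of $N$ public points, the errors from sampling, subset selection and privacy are described by

$$\phi_1(N)=\sqrt{\frac{L\wedge N}n},\quad
\phi_2(N,k)=\mathbb 1_{\{N\ge k\}}\sqrt{1\wedge\frac Lk},\quad
\phi_3(N,k)=\frac N{n\varepsilon}\sqrt{1\wedge\frac L{k\wedge N}}.$$

These formulas make sense for all real $k>0$. Define

$$\Psi(k)=\max_{N\ge1}\ e_N\min\{1,\ \phi_1(N)+\phi_2(N,k)+\phi_3(N,k)\}.$$

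Define $\Psi^+$ in the same way, with $\phi_3^+(N)=N/(n\varepsilon)$ in place of $\phi_3$. Both are nonincreasing in $k$ and can be computed from public information.

### 4.1 Bias and Variance Tradeoff

Constants in this subsection depend only on $B,\lambda,q$. For a family $G=(G_a)_{a\le J}$ of continuous vector functions on the parameter sets, put

$$|G|_\alpha=\max_a\sup_\theta\frac{\|G_a(\theta)\|}{(1+\|\theta-\theta_a^*\|/\alpha)^{1/2}},\qquad\|G\|_*=\big(\mathbb E|G|_\alpha^2\big)^{1/2}.$$

Say that $G$ has *size at most $b$* if every $G_a$ is bounded by $b$ and is $(b/\alpha)$-Lipschitz. In that case $|G|_\alpha\le b$. We write $g$ for the family of the $J$ gradients. By (C1) and $\omega_i>\alpha$,

$$\sigma_ig\ \text{ has size at most }2B\omega_i.\tag{3}$$

The next two lemmas are standard chaining and localization arguments.

**Lemma 1.** *If $\xi_l$ are finitely many independent random families with sizes at most $b_l$, then*

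$$\Big\|\sum_l(\xi_l-\mathbb E\xi_l)\Big\|_*\lesssim\min\Big\{\sum_lb_l,\ \Big(L\sum_lb_l^2\Big)^{1/2}\Big\}.$$

*Proof:* The first bound is the triangle inequality. For the second, let $G$ be the centered sum and let $b^2=\sum_lb_l^2$. Consider one coordinate $X$ of one $G_a$. By Hoeffding's inequality, $X(\theta_a^*)$ has sub-Gaussian norm $O(b)$, and $X(\theta)-X(\theta')$ has sub-Gaussian norm $O(b)\cdot(1\wedge\|\theta-\theta'\|/\alpha)$.

Fix an integer $v\ge0$. In the metric $1\wedge\|\theta-\theta'\|/\alpha$, the set $\{\|\theta-\theta_a^*\|\le2^v\alpha\}$ has diameter at most 1. Its covering number at radius $u<1$ is at most $(3\cdot2^v/u)^q$, so its entropy integral is $O(\sqrt{v+1})$.

Dudley's tail inequality [16, Theorem 8.1.6] bounds the oscillation of such a process by $O(b)$ times the sum of the entropy integral and $x$ times the diameter, with probability at least $1-2e^{-x^2}$. Hence $\sup|X|\lesssim b(\sqrt{v+1}+x)$ on this set with probability at least $1-4e^{-x^2}$. A union bound over at most $qJ$ coordinates shows that

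$$W_v=\max_a\sup_{\|\theta-\theta_a^*\|\le2^v\alpha}\|G_a(\theta)\|$$

has $L^2$ norm $O(b\sqrt{L(v+1)})$. Finally, $|G|_\alpha\le\sum_{v\ge0}2^{(1-v)/2}W_v$, and the resulting series converges. ∎

**Lemma 2.** *Suppose that $wg-Pg=G+G'$, where every $G_a'$ is bounded by $b$. Then*

$$\mathrm{err}\le\alpha+\frac{2b}\lambda+\frac{|G|_\alpha^2}{\lambda^2\alpha}.$$

*Proof:* Fix a contrast and suppose that $u=\|\hat\theta-\theta^*\|>0$. Since $M_w(\hat\theta)\le M_w(\theta^*)$, condition (C2) gives

$$\lambda u^2\le(M-M_w)(\hat\theta)-(M-M_w)(\theta^*).$$

Integrate the gradient along the segment from $\theta^*$ to $\hat\theta$ and divide by $u$. This yields

$$\lambda u\le b+|G|_\alpha\sqrt{1+u/\alpha}\le b+\frac{|G|_\alpha^2}{2\lambda\alpha}+\frac\lambda2(\alpha+u).$$

Rearranging proves the claim. ∎

**Proposition 2.** *The signed release satisfies $\mathbb E\,\mathrm{err}\lesssim\Delta+\alpha+U^2/\alpha$, where*

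$$U=\sum_{j<H}r_j\phi_1(2^j)+\sum_{j<H}r_j\phi_2(2^j,K)+\sum_{j<H}r_j\frac\varepsilon{\varepsilon_j}\phi_3(2^j,K).\tag{4}$$

*The nonnegative release satisfies the same bound with $\phi_3^+$ in place of $\phi_3$. In both cases the first sum may be replaced by $\sqrt{L/n}$.*

*Proof:* Let $\bar\mu=\mathbb E\mu_D$ and $\tilde\mu=[y_1]+\sum_i\tilde t_i\sigma_i$. We decompose

$$w-P=(\bar\mu-P)+(\mu_D-\bar\mu)+(\tilde\mu-\mu_D)+(w-\tilde\mu).$$

*Bias.* Since $\rho(x,\nu(x))\le\rho(x,E)+\alpha$, the family $(\bar\mu-P)g$ is bounded by $B(\Delta+\alpha)$. By Lemma 2, it remains to show that each other term, applied to $g$, has norm $\|\cdot\|_*\lesssim U$. These terms vanish if $H=0$, so assume $H\ge1$. In particular $\alpha<1$.

*Sampling.* By (2), level $j$ contributes $\sum_{i\in I_j}(t_i-\mathbb Et_i)\sigma_ig$. By (3), this is a centered sum of $n$ independent families of size at most $2Br_j/n$. Lemma 1 bounds its norm by $O(r_j\sqrt{L/n})$. Since $\operatorname{Var}t_i\le\mathbb Et_i/n$, its norm is also at most

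$$2Br_j\sum_{i\in I_j}\sqrt{\mathbb Et_i/n}\le2Br_j\sqrt{2^j/n}.$$

Together these give the first sum in (4). Alternatively, apply Lemma 1 to the families $(g(\nu(x_l),\cdot)-g(y_1,\cdot))/n$, which have size at most $2B/n$. This bounds the whole sampling term by $O(\sqrt{L/n})$.

*Noise.* Given the magnitudes $|Z_i|$, the signs are independent and symmetric. Applying Lemma 1 conditionally and then taking second moments gives

$$\Big\|\sum_{i\in I_j}Z_i\sigma_ig\Big\|_*\lesssim\frac{r_j}{n\varepsilon_j}\min\{2^j,\sqrt{L2^j}\}\le r_j\frac\varepsilon{\varepsilon_j}\phi_3(2^j,K).$$

*Selection.* Given $\tilde t$, the measure $w$ has mean $\tilde\mu$. Each of the $K$ draws contributes a family of size at most $2BS/K$. Lemma 1 and (2) therefore give

$$\|(w-\tilde\mu)g\|_*\lesssim\sqrt{1\wedge\frac LK}\,(\mathbb ES^2)^{1/2}\le\sqrt{1\wedge\frac LK}\sum_{j<H,\ 2^j\ge K}r_j\Big(1+\frac{3\cdot2^j}{n\varepsilon_j}\Big)\lesssim U.$$

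*Nonnegative weights.* The last two terms of the decomposition are now $\mu^+-\mu_D$ and $w^+-\mu^+$. The measure $\mu_D$ is feasible in Step 3, so

$$\sum_i\omega_i|t_i(\mu^+)-t_i|\le2\sum_i\omega_i|Z_i|.$$

By (3), it follows that $\|(\mu^+-\mu_D)g\|_*\lesssim\sum_{j<H}r_j2^j/(n\varepsilon_j)$.

If $2^H\le K$, then $w^+=\mu^+$. Otherwise $e_K>\alpha$. For a draw $Y$ from the cell with center $y$, the family $g(Y,\cdot)-g(y,\cdot)$ then has size at most $2Be_K$. The weights of the draws are at most $1/K$ and sum to 1, and $w^+$ has conditional mean $\mu^+$. Lemma 1 gives $\|(w^+-\mu^+)g\|_*\lesssim e_K\sqrt{1\wedge(L/K)}$, which is a term of the second sum in (4). ∎

### 4.2 Lower Bounds

The main difficulty is that the inspected points may depend on the private data and on earlier evaluations. We handle this by controlling the posterior bias of one coordinate of the distribution given all the others. The first half of the next proof is a form of a lemma of Karwa and Vadhan [17].

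**Lemma 3.** *Let $s$ be uniform on $\{\pm1\}^T$. Suppose that the laws $P_s$ and $P_{s'}$ are within total variation distance $\gamma/T$ whenever $s$ and $s'$ differ in one coordinate. Let $z$ be the output of an $(\varepsilon,1/n)$-DP mechanism on $D\sim P_s^n$, and put $\beta_i=\mathbb E[s_i\mid z,s_{-i}]$. If $\eta=2n\varepsilon\gamma/T\le1$, then*

$$\sum_{i=1}^T\mathbb E(|\beta_i|-2\eta)_+\le3\gamma.$$

*Proof:* Put $\tau=\gamma/T$ and fix an event $\mathcal A$. Let $\chi(x)$ be the probability that $z\in\mathcal A$ when one specified record equals $x$ and the others are independent with any fixed laws. Privacy gives $\sup\chi-\inf\chi\le2\varepsilon\inf\chi+1/n$. Thus, for laws $P,P'$ at distance at most $\tau$,

$$P\chi\le(1+2\varepsilon\tau)P'\chi+\tau/n.$$

Fix $s_{-i}$, and let $h_\pm$ be the densities of $z$ given $s_i=\pm1$ with respect to a common dominating measure. Changing the law of one record at a time gives

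$$\int_{\mathcal A}h_+\le e^\eta\int_{\mathcal A}h_-+e^\eta\tau.$$

Hence $\int(h_+-e^\eta h_-)_+\le3\tau$. Now $\beta_i=(h_+-h_-)/(h_++h_-)$ and $e^\eta\le1+2\eta$, so

$$\mathbb E[(\beta_i-2\eta)_+\mid s_{-i}]=\frac12\int\big((1-2\eta)h_+-(1+2\eta)h_-\big)_+\le\frac{3\tau}2.$$

The same holds for $-\beta_i$. Summing over $i$ finishes the proof. ∎

We also need a form of Fano's inequality.

**(F)** *Let a hypothesis be uniform on $2^\ell$ values, with $\ell\ge1$ an integer. Suppose that under each hypothesis the observation has Kullback–Leibler (KL) divergence at most $\ell/9$ from one common reference law. Then no rule identifies the hypothesis with probability greater than $3/4$.*

Indeed, by data processing the success probability $u$ satisfies $\mathrm{kl}(u,2^{-\ell})\le\ell/9$, where $\mathrm{kl}$ is the binary divergence. But $\mathrm{kl}(3/4,1/2)>0.13$, and $\mathrm{kl}(3/4,2^{-\ell})\ge0.51\ell-0.57>\ell/9$ for $\ell\ge2$.

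We will also use that a random sign with mean $b$ has divergence at most $b^2$ from a fair sign.

**Proposition 3.** *There is an absolute constant $c>0$ such that*

$$R^*(k)\ge c\big(\Delta+\Psi(2000k)\big),\qquad R^+(k)\ge c\big(\Delta+\Psi^+(2000k)\big).$$

*Proof:* We use the contrasts $m(x,\theta)=\frac12(\theta-f(x))^2$ on $\Theta=[-1,1]$, where $f$ is 1-Lipschitz and $|f|\le1/2$. They satisfy (C1) and (C2), and $\theta^*=Pf$. Unused contrasts have $f=0$. It suffices to bound the risk below by each term separately, and we may average over random instances.

*Step 1: the term $\Delta$.* Mixing a point of $E$ with a point far from $E$ gives a law with $\Delta/2\le\mathbb E\,d(D,E)\le\Delta$. The functions $f=\pm\rho(\cdot,E)/2$ agree on $E$, and their means differ by at least $\Delta/2$. Hence $R^*(k)\ge\Delta/4$.

*Step 2: a testing problem.* Fix $N$ with $r=e_N>0$, and let $T=\lceil N/2\rceil$. Choose $2T$ distinct points $y_i^\pm$, $i\le T$, in $E_{N+1}$. For $s\in\{\pm1\}^T$ and $0<\gamma\le1$, define

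$$\psi_y(x)=\big(r/2-\rho(x,y)\big)_+,\qquad f_s=\sum_is_i(\psi_{y_i^+}-\psi_{y_i^-}),\qquad P_s(\{y_i^\pm\})=\frac{1\pm\gamma s_i}{2T}.$$

The bumps are positive on disjoint balls. If $x,x'$ lie in different balls, with centers $y,y'$, then

$$|f_s(x)-f_s(x')|\le r-\rho(x,y)-\rho(x',y')\le\rho(x,x').$$

All other cases involve at most one bump, so $f_s$ is 1-Lipschitz. One evaluation reveals at most one bit of $s$, whose index is determined by the evaluation point. Also

$$P_sf_{s'}=\frac{r\gamma}{2T}\langle s,s'\rangle.$$

Let $\ell=\max\{1,\lfloor(L\wedge T)/16\rfloor\}$. Then $\ell\asymp L\wedge N$ and $2^{\ell-1}\le J$. Draw $s$ uniformly and let $P=P_s$. Independently draw a uniform hypothesis $(V,\zeta)\in\{1,\dots,2^{\ell-1}\}\times\{\pm1\}$. Contrast $a\le2^{\ell-1}$ uses $f_{s^a}$, where $s^V=\zeta s$ and the other vectors $s^a$ are independent and uniform.

We have $\theta_V^*=\zeta r\gamma/2$. With probability at least $7/8$, all the other targets satisfy $|\theta_a^*|\le r\gamma/4$. This is trivial if $\ell=1$. If $\ell\ge2$, then $T\ge16\ell$, and Hoeffding's inequality bounds the failure probability by $2^\ell e^{-T/8}\le(2e^{-2})^\ell<1/8$.

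On this event, if $\mathrm{err}<r\gamma/8$, the index and sign of the estimate of largest magnitude identify $(V,\zeta)$. Therefore, whenever (F) applies,

$$\mathbb P(\mathrm{err}\ge r\gamma/8)\ge1/8.\tag{5}$$

*Step 3: the term $\phi_1$.* Take $\gamma=\frac13\sqrt{1\wedge(\ell/n)}$, and reveal $D$ and all the $s^a$ to the analyst. Under the reference law, the sign vectors are independent and uniform, and $D$ is an independent uniform sample from the $2T$ points. The divergence is at most $n\gamma^2\le\ell/9$. So (5) gives $R^*(k)\gtrsim r(1\wedge\phi_1(N))$.

*Step 4: the term $\phi_3$.* Take

$$\gamma=\frac1{100}\min\Big\{1,\ \frac T{n\varepsilon}\sqrt{1\wedge\frac\ell{k\wedge T}}\Big\}.$$

Include the analyst's random seed in the output $z$, which preserves privacy. Lemma 3 applies, with $\eta\le1/50$ and $\eta^2(k\wedge T)\le\ell/2500$.

The transcript consists of $z$ and the sequence of distinct bits that the analyst reads. The marginal law of $z$ does not depend on $(V,\zeta)$. Under the reference law, $z$ has this marginal and each new bit is fair.

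Fix $(V,\zeta)$. A new bit of $s^a$ with $a\ne V$ is fair given the past, and contributes no divergence. Now consider the event that $s_i^V$ is the next bit to be read. This event, and the transcript up to that moment, are determined by $z$, $s_{-i}$ and the vectors $s^a$ with $a\ne V$. On this event, the conditional mean of the next bit given the past is therefore $\zeta\,\mathbb E[\beta_i\mid\text{past}]$.

Let $\mathcal I$ be the set of indices read from $s^V$, so that $|\mathcal I|\le k\wedge T$. Since $|\beta_i|\le1$, we have $\beta_i^2\le4\eta^2+2(|\beta_i|-2\eta)_+$. The chain rule, Jensen's inequality and Lemma 3 give

$$\mathrm{KL}\le\mathbb E\sum_{i\in\mathcal I}\beta_i^2\le4\eta^2(k\wedge T)+6\gamma\le\frac\ell{625}+0.06<\frac\ell9.$$

By (5), $R^*(k)\gtrsim r(1\wedge\phi_3(N,k))$.

*Step 5: the term $\phi_2$.* This is the biased-coin argument of randomized integration [12, 13]. Suppose $N\ge2000k$, so that $T\ge1000k$. Now let $P$ be uniform on the points $y_i^+$, and set $\ell=\lfloor L\wedge k\rfloor$ and $\gamma=\frac13\sqrt{\ell/k}$. Given $(V,\zeta)$, let all bits be independent. Those of $s^V$ have mean $\zeta\gamma$, and the others are fair.

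The target $\theta_a^*$ is $r/2$ times the average of $s^a$. All these averages lie within $\gamma/4$ of their means, except with probability at most

$$2^\ell e^{-T\gamma^2/32}\le(2e^{-3})^\ell<1/8.$$

Outside this exceptional event, $\mathrm{err}<r\gamma/8$ again identifies $(V,\zeta)$. The release is independent of the bits, so the transcript has divergence at most $k\gamma^2=\ell/9$ from one with fair bits. Thus (5) holds, and $R^*(k)\gtrsim r\phi_2(N,2000k)$.

Since $\phi_3(N,k)\ge\phi_3(N,2000k)$, Steps 1–5 prove the first claim.

*Step 6: nonnegative weights.* It remains to show that $R^+(k)\gtrsim r(1\wedge\phi_3^+(N))$. For $N=1$ this is Step 4. For $N\ge2$, take $T=\lfloor N/2\rfloor$ pairs $y_i^\pm$ and one further point $y^0$ in $E_{N+1}$. With $s$ uniform, set

$$\gamma=\frac1{100}\Big(1\wedge\frac T{n\varepsilon}\Big),\qquad P_s=(1-\gamma)[y^0]+\frac\gamma T\sum_i[y_i^{s_i}],\qquad\bar f_s=\sum_i\psi_{y_i^{s_i}}.$$

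The targets for $\bar f_s$ and $\bar f_{-s}$ are $r\gamma/2$ and $0$. A released probability measure $w$ gives the estimates $A_\pm=w\bar f_{\pm s}\ge0$.

Let $W=(A_+-A_-)/(A_++A_-)$, with $0/0=0$. The denominator is a function of $w$ alone. Hence $W=\sum_ic_i(w)s_i$, and nonnegativity gives $\sum_i|c_i(w)|\le1$. By Lemma 3 with $z=w$,

$$\mathbb EW=\mathbb E\sum_ic_i(w)\beta_i\le2\eta+3\gamma\le0.07.$$

If both estimates have error below $r\gamma/20$, then $W>0.8$. By Markov's inequality for $1+W$, this has probability at most $1.07/1.8<0.6$. So one of the two contrasts has error at least $r\gamma/20$ with probability at least $0.2$. ∎

### 4.3 Selecting the Subset Size

We now choose the resolution and budgets. The first result needs no assumption on the geometry of $E$.

**Theorem 1.** *In the setting of Section 2, let $\Lambda=1+2\log_2(n\varepsilon)$. For every public set $E$,*

$$c\big(\Delta+\Psi(2000k)\big)\le R^*(k)\le R(k)\le C\big(\Delta+\Lambda^2\Psi(k/6)\big).$$

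*The same two bounds hold for $R^+(k)$ with $\Psi^+$ in place of $\Psi$. Here $c$ is absolute, and $C$ depends only on $B,\lambda,q$.*

*Proof:* The lower bounds are Proposition 3. For the upper bound, take $\alpha=\Lambda^2\Psi(K)$ and $\varepsilon_j=\varepsilon/H$.

For $j<H$ we have $r_j>\Psi(K)$. By the definition of $\Psi$, the sum $\phi_1+\phi_2+\phi_3$ at $(2^j,K)$ is then less than 1, and its product with $r_j$ is at most $\Psi(K)$. Since $\phi_3(N,K)\ge\sqrt N/(n\varepsilon)$, we get $2^j<(n\varepsilon)^2$, and so $H\le\Lambda$.

Therefore $U\le H^2\Psi(K)\le\alpha$. Proposition 2 and $K>k/6$ give the bound. The argument for $\Psi^+$ is identical. ∎

In finite dimension the logarithms can be removed. Define

$$N_*=n\varepsilon\max\Big\{1,\ \min\Big(\sqrt{k/L},\ n\varepsilon/L\Big)\Big\},$$

$$\mathfrak r(k)=\frac{(L\wedge n)^{1/2-1/p}}{\sqrt n}+k^{-1/p}\sqrt{1\wedge\frac Lk}+N_*^{-1/p}.\tag{6}$$

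Let $\mathfrak r^+(k)$ be the same expression with $N_*$ replaced by $n\varepsilon$.

**Theorem 2.** *In the setting of Section 2, the following hold with constants depending only on $B,\lambda,q,p$.*

*(a) Suppose that $e_N\le AN^{-1/p}$ for all $N$, for some real $p>2$. Then Algorithm 1 attains $\mathbb E\,\mathrm{err}\lesssim\mathbb E\,d(D,E)+A\,\mathfrak r(k)$ with signed weights. It attains the same bound with $\mathfrak r^+(k)$ using nonnegative weights.*

*(b) Let $\mathcal X=[0,1]^p$ with $p\ge3$, and let $P$ be unrestricted, that is, $\Delta=\operatorname{rad}(E)$. For every $E$, $k$ and $J$,*

$$R^*(k)\asymp R(k)\asymp\operatorname{rad}(E)+\mathfrak r(k),\qquad R^+(k)\asymp\operatorname{rad}(E)+\mathfrak r^+(k).$$

*(c) Let $\mathcal X=[0,1]^p$ with $p\in\{1,2\}$, let $P$ be unrestricted, and let $J=1$. With constants that may also depend on $\varepsilon$,*

$$R^*(k)\asymp R(k)\asymp\operatorname{rad}(E)+n^{-1/2}+k^{-1/2-1/p}.$$

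*Proof:* (a) Put $\kappa=1/2-1/p>0$, and choose

$$\alpha=A\,\mathfrak r(k),\qquad\varepsilon_j=\varepsilon(1-2^{-\kappa/2})\,2^{-\kappa(H-1-j)/2}.$$

The budgets sum to at most $\varepsilon$. For $j<H$ we have $A2^{-j/p}>\alpha$. This implies $2^j<N_*$, and it implies $2^j<n$ when $L>n$. We bound the three sums in (4), using $r_j\le A2^{-j/p}$.

The bounds on the terms of the first sum grow geometrically until $2^j$ reaches $L$, and decay geometrically afterwards. That sum is therefore $O(A(L\wedge n)^\kappa/\sqrt n)$. The second sum is bounded by a geometric series starting at $2^j=K$, and is $O(Ak^{-1/p}\sqrt{1\wedge(L/k)})$.

For the third sum, write

$$\phi_3(N,k)=\frac1{n\varepsilon}\min\Big\{N,\ \max\big(N\sqrt{L/k},\sqrt{LN}\big)\Big\}.$$

As a function of real $N$, this equals 1 at $N_*$, and $\phi_3(N,k)/\sqrt N$ is nondecreasing. So for $N\le N_*$,

$$\phi_3(N,K)\le\sqrt6\,\phi_3(N,k)\le\sqrt{6N/N_*}.$$

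The third sum is thus at most a constant times

$$AN_*^{-1/2}\sum_{j<H}2^{\kappa j}\,2^{\kappa(H-1-j)/2}\lesssim AN_*^{\kappa-1/2}=AN_*^{-1/p}.$$

Hence $U\lesssim\alpha$, and Proposition 2 applies with $\Delta=\mathbb E\,d(D,E)$. For nonnegative weights, repeat the argument using $\phi_3^+(N)\le\sqrt{N/(n\varepsilon)}$ for $N\le n\varepsilon$.

(b) The set $E_{N+1}$ is $e_N$-separated, so comparing volumes gives $e_N\lesssim N^{-1/p}$. The upper bounds follow from (a).

The balls of radius $e_N+\operatorname{rad}(E)$ around $E_N$ cover the cube, so $e_N+\operatorname{rad}(E)\gtrsim N^{-1/p}$. Proposition 3 then gives, for every $N\ge1$,

$$R^*(k)\gtrsim\operatorname{rad}(E)+N^{-1/p}\min\{1,\ \phi_1(N)+\phi_2(N,2000k)+\phi_3(N,2000k)\}.\tag{7}$$

The choices $N=\lceil L\wedge n\rceil$, $N=2000k$ and $N=\lceil N_*\rceil$ give the three terms of (6). For the last choice we use $\phi_3(N,2000k)\ge\phi_3(N,k)/\sqrt{2000}$. For $R^+$, use $\phi_3^+$ and replace the last choice by $N=\lceil n\varepsilon\rceil$.

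(c) Inequality (7) holds in every dimension. The choices $N=1$ and $N=2000k$ give the lower bound.

For the upper bound, take $\alpha=n^{-1/2}+k^{-1/2-1/p}$ and $\varepsilon_j=\varepsilon/H$. Then $2^j\lesssim\alpha^{-p}$ for $j<H$, and $H\lesssim\log(2n)$. The first two sums in (4) are $O(\alpha)$. The third is at most a constant times

$$\frac{H^2}{n\varepsilon}\big(1+\alpha^{1-p}k^{-1/2}\big).$$

When $p=2$ we have $\alpha\ge n^{-1/4}k^{-1/2}$. So in both dimensions the third sum is $O(H^2n^{-3/4}/\varepsilon)$, which is $O(\alpha)$ for fixed $\varepsilon$. ∎

Inverting the rate gives the number of points to release.

**Corollary 1.** *In the setting of Theorem 2(b) with $J=1$, let the target accuracy $\alpha$ satisfy*

$$\operatorname{rad}(E)+n^{-1/2}+(n\varepsilon)^{-2/p}\le\alpha\le1.$$

*The number of points that is necessary and sufficient for risk $O(\alpha)$ has order*

$$\alpha^{-2p/(p+2)}+\frac{\alpha^{-2p}}{(n\varepsilon)^2}.$$

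*Proof:* For $L=1$,

$$\mathfrak r(k)\asymp n^{-1/2}+(n\varepsilon)^{-2/p}+k^{-1/2-1/p}+(n\varepsilon\sqrt k)^{-1/p}.$$

The first two terms and $\operatorname{rad}(E)$ are at most $\alpha$. Requiring each of the last two to be $O(\alpha)$ gives the result. ∎

The first term in Corollary 1 is the classical cost of integration. The second is the additional cost of privacy.

## 5 Comparison and Application

### 5.1 Comparison with Earlier Rates

Proposition 2 improves (1) for every $E$, even without selecting a subset. Take $J=1$ and $k=6n_E$, so that no points are sampled. Choose $\varepsilon_j\propto2^{j/4}$ with sum $\varepsilon$, and $\alpha=n^{-1/2}+\sqrt{n_E}/(n\varepsilon)$. The first sum in (4) may be replaced by $n^{-1/2}$, the second vanishes, and the third is $O(\sqrt{n_E}/(n\varepsilon))$. Hence the global minimizer satisfies

$$\mathbb E\|\hat\theta-\theta^*\|\lesssim\frac{\sqrt{n_E}}{n\varepsilon}+\mathbb E\,d(D,E)+\frac1{\sqrt n}.$$

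The same calculation for nonnegative weights gives $n_E/(n\varepsilon)$ as the first term. Since $d(D,E)=\mathbb E\,d(D,E)+O_p(n^{-1/2})$, both bounds imply the rate (1).

The following table shows the effect of the release size. It takes $p\ge3$, one contrast, fixed $\varepsilon$, and an $E$ dense enough that $\operatorname{rad}(E)$ is negligible. Logarithms are omitted from the earlier bounds.

| Release | Number of points | Error bound |
|---|---|---|
| Wang et al. [1], best size | $n^{p/(p+1)}$ | $n^{-1/(p+1)}$ |
| He et al. [5] | $n$ | $n^{-1/p}$ |
| Algorithm 1, nonnegative | $n^{2/(p+2)}$ | $n^{-1/p}$ |
| Algorithm 1, signed | $n$ | $n^{-3/(2p)}$ |
| Lei [3] | $n^{2p/(p+2)}$ | $n^{-2/(p+2)}$ |
| Algorithm 1, signed | $n^{2p/(p+2)}$ | $n^{-1/2}+n^{-(2+2/p)/(p+2)}$ |

The guarantee of [5] holds for all Lipschitz functions simultaneously and is optimal for that task. Formula (6) connects the two settings. Once $L\ge k$, it has order $k^{-1/p}+(n\varepsilon)^{-1/p}$, and signed weights no longer help.

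### 5.2 Logistic Regression

Consider logistic regression with covariates in $[0,1]^p$, $p\ge3$, and a compact convex parameter set. The negative log-likelihood satisfies (C1). It satisfies (C2) when the second-moment matrix of the covariates is positive definite. Every public set in $[0,1]^p\times\{0,1\}$, with the rescaled Euclidean metric, has $e_N\lesssim N^{-1/p}$. Theorem 2(a) therefore applies, whatever the relation between the public and private distributions. The lower bounds concern the full class of contrasts, and a mechanism built only for logistic regression may do better.

## 6 Discussion and Conclusion

We have determined the minimax error of a $k$-point private release on $[0,1]^p$, $p\ge3$, up to constants. The result holds for every public set and any number of analyses, with signed or nonnegative weights. Allowing $\delta=1/n$, an arbitrary release format and adaptive evaluation at $k$ points does not improve on the signed rate.

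Several limitations remain. For general public sets, Theorem 1 leaves a squared logarithm in the error and a constant factor in $k$. The constants in Theorem 2 depend on the dimension. Our bound improves on $(n\varepsilon)^{-1/p}$ only when $\mathbb E\,d(D,E)$ is below that level, although $E$ can be enlarged with grid points when synthetic records are acceptable. Signed weights may make the objective nonconvex, and we do not analyze the cost of minimizing it. Finally, our upper bounds do not cover contrasts chosen after seeing the release, unless they come from a list of $J$ fixed in advance.
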